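# Optimal separating halfspaces for arbitrary gauges: sharp localization and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two classes of weighted points in $\mathbb R^d$ are to be separated by a halfspace minimising the total distance from the misclassified points to its boundary, each class having its own gauge. Carrizosa and Plastria showed that some optimal boundary contains $d$ affinely independent data points when both gauges are multiples of one norm, and $d-1$ in general. For $n$ points and one norm this gave an $O(n^{d+1})$ algorithm. We find the exact number of points for every pair of gauges: $d$ can be guaranteed if and only if one unit ball is a dilate of the reflection of the other through the origin.

For fixed $d\ge2$ and semialgebraic gauges we then prove a dichotomy. If the unit balls are polytopes related in this way, the problem has a bounded number of locally optimal values and is solvable in linear time. For every other pair it is solvable in $O(n^d)$ time, it has $\Theta(n^d)$ locally optimal values in the worst case, and an $O(n^{d-\varepsilon})$ algorithm would give an exponential speed-up for Max-SAT with clauses of unrestricted width.

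For a norm given by an oracle for its dual, the complexity is $\Theta(n^d)$ unconditionally. The lower bounds also hold for weighted median hyperplanes.

**Keywords.** Separating halfspace, gauge, median hyperplane, local optima, lower bounds.

## 1 Problem statement

We work in the discriminant analysis model of Carrizosa and Plastria [4]. A random vector $(X,Y)$ in $\mathbb R^d\times\{-1,1\}$ describes an object and its class, which is $C_A$ if $Y=1$ and $C_B$ if $Y=-1$. For $\sigma=(u,\beta)\in\mathcal H\stackrel{\rm def}{=}(\mathbb R^d\setminus\{0\})\times\mathbb R$, put

$$\ell_x(\sigma)\stackrel{\rm def}{=}\langle u;x\rangle-\beta .$$

The *halfspace* $\sigma$ assigns $x$ to $C_A$ if $\ell_x(\sigma)<0$ and to $C_B$ if $\ell_x(\sigma)>0$.

A misclassified object pays its distance to the boundary, measured by the gauge $\gamma_A$ or $\gamma_B$ of its class. A gauge $\gamma$ is the Minkowski functional of a compact convex set with the origin in its interior, and its dual $\gamma^\circ$ is the support function of that set. Write $h_A(u)=\gamma_A^\circ(-u)$ and $h_B(u)=\gamma_B^\circ(u)$. By the distance formula of [13], the expected cost is

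$$f(\sigma)=\frac{F_A(\sigma)}{h_A(u)}+\frac{F_B(\sigma)}{h_B(u)},\tag{1}$$

where $s^+=\max\{s,0\}$ and

$$F_A(\sigma)=\mathbb E\big[\ell_X(\sigma)^+\,\mathbf 1_{Y=1}\big],\qquad F_B(\sigma)=\mathbb E\big[(-\ell_X(\sigma))^+\,\mathbf 1_{Y=-1}\big].$$

Two possibly empty sets $S_A^*,S_B^*$ impose the constraints

$$\ell_a(\sigma)\le0\quad(a\in S_A^*),\qquad \ell_b(\sigma)\ge0\quad(b\in S_B^*).\tag{2}$$

An *optimal halfspace* minimises (1) subject to (2). Let $S$ be the union of $S_A^*$, $S_B^*$ and the support of $X$.

**Assumption 1** The dimension $d\ge2$ is fixed, $0<\mathbb P[Y=1]<1$, $\mathbb E\|X\|<\infty$, and some $\sigma\in\mathcal H$ satisfies (2).

**Assumption 2** The affine hull of $S$ is $\mathbb R^d$.

If Assumption 2 fails, any hyperplane containing $S$ is optimal. When $S$ is finite we speak of an *instance* with $n=|S|$ points, and replace probabilities by positive weights, which only rescales $f$. A point may carry weight in both classes.

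The criterion (1) goes back to Mangasarian [9]. The main results of [4], which extend [14], say that under polyhedrality assumptions some optimal boundary contains $d$ affinely independent points if both gauges are multiples of one norm, and $d-1$ for arbitrary gauges. The first statement gives an $O(n^{d+1})$ algorithm. The second leaves a continuum of candidates. For Euclidean distance and equal weights, Aronov et al. [2] obtain time about $n^{4/3}$ in the plane and $O(n^d)$ in general.

When there is one norm and each point has the same weight in both classes, (1) is the weighted *median hyperplane* problem, surveyed in [10]. It is solvable in linear time for a fixed polyhedral norm, and in $O(n^d)$ time for the Euclidean norm [8, 19]. The best lower bound we know of is the $\Omega(n\log n)$ bound of [19]. Conditional lower bounds with exponent growing in $d$ are known for other problems, such as minimising the number of misclassified points [12] and zonotope containment [7].

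Our aim is to make both the localization theorem of [4] and its algorithmic consequence sharp. Call the gauges a *mirror pair* if $\gamma_A(-x)$ is a constant multiple of $\gamma_B(x)$. We prove the following.

1. The $d$-point property holds for mirror pairs and for no other pair (Theorem 4).
2. For semialgebraic gauges, mirror or not, the problem is solvable in $O(n^d)$ time. For polyhedral mirror pairs $O(n)$ suffices (Theorem 6).
3. Every semialgebraic pair other than a polyhedral mirror pair has instances with $\Omega(n^d)$ distinct locally optimal values (Theorem 10). Lowering the exponent $d$ of the running time for any one such pair would speed up Max-SAT exponentially (Theorem 12).
4. For one norm accessed through its dual, $\Theta(n^d)$ evaluations are necessary and sufficient (Theorems 6 and 11).

The algorithms combine localization with standard tools. The main new results are the converse in item 1 and the lower bounds. These have exponent $d$ even though $f$ is convex in $\beta$ and the direction $u$ has only $d-1$ degrees of freedom. Item 3 covers the Euclidean norm, and also two polyhedral norms such as $\ell_1$ for $C_A$ and $\ell_\infty$ for $C_B$.

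Section 2 classifies pairs of gauges. Section 3 treats localization and algorithms. Section 4 constructs the instances from which the lower bounds are derived in Section 5.

We write $\|\cdot\|$ for the Euclidean norm and $\rho=h_A/h_B$. Constants may depend on $d$ and the gauges. A gauge is *semialgebraic* if its unit ball is a Boolean combination of polynomial inequalities with rational coefficients. This includes $\ell_p$ for rational $p\ge 1$ and for $p=\infty$. Standard facts on semialgebraic sets can be found in [3].

## 2 Pairs of gauges

The functions $h_A,h_B$ are the support functions of the reflected unit ball of $\gamma_A$ and of the unit ball of $\gamma_B$. Hence the gauges form a mirror pair exactly when $\rho$ is constant.

**Definition 1** A mirror pair is *polyhedral* if its unit balls are polytopes. A pair is *curved* if it is not a mirror pair, or if it is a mirror pair and $h_B$ has, at some $u_0\neq0$, a second order Taylor expansion with nonzero quadratic term.

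**Remark 2** Two norms form a mirror pair iff they are proportional, which is the single-norm case of [4]. The pair $(\gamma,\gamma)$ is a mirror pair iff $\gamma$ is a norm. Every asymmetric gauge forms a mirror pair with its reflection. □

Multiplying a gauge by a positive constant has the same effect as rescaling the weights of its class. The following normalisation is therefore harmless.

**Lemma 3** *Let the pair be curved. After multiplying the gauges by positive constants, there are linearly independent $u_0,v$ with $h_A(u_0)=h_B(u_0)=1$ such that:*

1. *For a non-mirror pair, $h_A$ and $h_B$ are differentiable at $u_0$, with derivatives along $v$ equal to $1$ and $0$ respectively.*
2. *For a mirror pair, $h_A(u)=h_B(u)=\langle u;g\rangle+q(u-u_0)+o(\|u-u_0\|^2)$, for a vector $g$ and a quadratic form $q$ with $q(v)=1$.*

*A semialgebraic pair is curved iff it is not a polyhedral mirror pair. In that case $u_0$ can be chosen so that $h_A,h_B$ are $C^3$ near it, and all the vectors and constants above can be taken algebraic.*

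**Proof.** For a non-mirror pair, $\rho$ is locally Lipschitz and nonconstant on the connected set $\mathbb R^d\setminus\{0\}$, so its gradient is nonzero on a set of positive measure. Convex functions are differentiable almost everywhere. We can thus choose $u_0$ where $h_A,h_B$ are differentiable and $\nabla\rho\ne0$. After normalisation their gradients at $u_0$ are distinct, and by homogeneity both have scalar product $1$ with $u_0$. They are therefore linearly independent. This gives $v$, which cannot be a multiple of $u_0$.

For a mirror pair, take $u_0$ from Definition 1 and normalise. With $g=\nabla h_B(u_0)$, homogeneity gives $\langle u_0;g\rangle=1$ and $q(u_0)=0$. Convexity gives $q\ge0$. Since $q\neq0$, some $v$ has $q(v)=1$.

Semialgebraic $h_A,h_B$ are $C^3$ on a dense open set $U$ with finitely many components. If $\nabla\rho=0$ on $U$, the continuous function $\rho$ takes finitely many values, so it is constant. If the Hessian of $h_B$ vanishes on $U$, then $h_B$ is affine on each component. By convexity and continuity it is the maximum of these affine functions, so the unit ball is a polytope.

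Hence, unless the pair is a polyhedral mirror pair, $u_0$ may be any point of some nonempty open subset of $U$. Take it rational; the values and derivatives of $h_A,h_B$ there are algebraic. Finally, a polyhedral mirror pair is not curved, since a convex piecewise linear function is affine near each point of differentiability. □

## 3 Localization properties

### 3.1 The number of points on an optimal boundary

As in [4], $S$ is *quasipolytopal* if its intersection with each closed halfspace has a (possibly empty) polytope as convex hull. Finite sets and finite unions of polytopes are examples.

**Theorem 4** *Let $\gamma_A,\gamma_B$ be arbitrary gauges.*

1. *If $S$ is quasipolytopal, some optimal boundary contains $d-1$ affinely independent points of $S$. For a mirror pair, some optimal boundary contains $d$ such points.*
2. *For every non-mirror pair there is an unconstrained instance, with both classes supported on the same $d+1$ affinely independent points, in which no optimal boundary contains $d$ of them.*

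**Proof.** *Part 1.* The function $f$ is invariant under positive scaling of $\sigma$. On the unit sphere it tends to $+\infty$ at $(0,\pm1)$, where $F_A+F_B>0$, and is continuous elsewhere. So an optimal $\sigma^0=(u^0,\beta^0)$ exists.

Following [4], we freeze the side of each point. Let $T^\pm\subset S$ be the vertex set of $\operatorname{conv}\{x\in S:\pm\ell_x(\sigma^0)\ge0\}$, and define

$$C=\{\sigma\in\mathbb R^{d+1}:\ \ell_x(\sigma)\ge0\ \ (x\in T^+),\quad \ell_x(\sigma)\le0\ \ (x\in T^-)\}.$$

By Assumption 2 this polyhedral cone contains no line. For $x\in S$, any inequality $\pm\ell_x\ge0$ valid at $\sigma^0$ is valid on $C$. Thus (2) holds on $C$, and $F_A,F_B$ are linear there.

Take subgradients $e_A,e_B$ of $h_A,h_B$ at $u^0$, with $e_A=\rho e_B$ for a mirror pair, and let

$$P=\{\sigma\in C:\ \langle u;e_A\rangle=h_A(u^0),\ \ \langle u;e_B\rangle=h_B(u^0)\}.$$

Then $\sigma^0\in P$. On $P$ we have $u\ne0$, $h_A(u)\ge h_A(u^0)$ and $h_B(u)\ge h_B(u^0)$. Hence

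$$f(\sigma)\le\frac{F_A(\sigma)}{h_A(u^0)}+\frac{F_B(\sigma)}{h_B(u^0)}\qquad(\sigma\in P),$$

with equality at $\sigma^0$. The right-hand side is linear and nonnegative on $P$. It is minimised at a vertex, which is therefore an optimal halfspace.

At this vertex $d+1$ linearly independent constraints are active. The two equations account for at most two of them, and for at most one in the mirror case. The others are linearly independent forms $\ell_x$, and these correspond to affinely independent points $x$.

*Part 2.* Take $u_0,v$ from Lemma 3 and put $u'=u_0-\delta v$, $u''=u_0+\delta v$ with $\delta>0$. Choose $d-1$ affinely independent points in the subspace $\{u_0,v\}^\perp$. Add points $a,b$ with

$$\langle u';a\rangle=1,\quad\langle u'';a\rangle=0,\qquad\langle u';b\rangle=0,\quad\langle u'';b\rangle=-1 .$$

These $d+1$ points are affinely independent. Give $a$ weight $h_A(u')$ in $C_A$, and $b$ weight $h_B(u'')$ in $C_B$. Give every other combination of a point and a class the weight $W$.

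A halfspace whose boundary contains $d$ of the points pays for the remaining point in exactly one class. Among these finitely many halfspaces, $(u',0)$ and $(u'',0)$ cost $1$. Each of the others costs a positive multiple of $W$. On the other hand,

$$f(u_0,0)=\tfrac12h_A(u')+\tfrac12h_B(u'')=1-\tfrac\delta2+o(\delta).$$

Choosing first $\delta$ small and then $W$ large, none of them is optimal. □

**Remark 5** The 2004 version of [4] places the points among the extreme points of the convex hulls of the supports and constraint sets. They must instead be allowed anywhere in $S$. Already on the line, for equally likely classes uniform on $[0,2]$ and $[1,3]$, the only optimal threshold is $3/2$. □

### 3.2 Algorithms

We count arithmetic operations on real numbers, and allow roots of polynomials of bounded degree to be computed and compared in constant time. Two known results are used, both in fixed dimension.

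- The arrangement of $n$ hyperplanes in $\mathbb R^d$, with all incidences between its faces, can be built in $O(n^d)$ time, without any general position assumption [5, 6].
- A sum of $O(n)$ positive parts of affine functions can be minimised under $O(n)$ linear constraints in $O(n)$ time, by multidimensional search [11, 21].

**Theorem 6** *An optimal halfspace for an instance with $n$ points can be found:*

1. *for any mirror pair, with $O(n^d)$ operations and evaluations of $h_B$;*
2. *for any pair, with $O(n^d)$ operations and minimisations of (1) over a segment on which $F_A,F_B$ are given linear functions; in particular in $O(n^d)$ time for semialgebraic gauges;*
3. *for a polyhedral mirror pair, in $O(n)$ time.*

**Proof.** Pick affinely independent $x_0,\dots,x_d\in S$. The forms $\ell_{x_j}$ are coordinates on $\mathbb R^{d+1}$. Every $\sigma\ne0$ therefore has a positive multiple in one of the $2^{d+1}$ simplices

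$$\Delta_s=\Big\{\sigma:\ s_j\ell_{x_j}(\sigma)\ge0\ \text{ for all } j,\quad\sum_js_j\ell_{x_j}(\sigma)=1\Big\},\qquad s\in\{-1,1\}^{d+1}.$$

In the affine hull of each $\Delta_s$, build the arrangement of the hyperplanes $\ell_x=0$, $x\in S$. Distinct points give distinct hyperplanes, and $\Delta_s$ is a union of faces.

Put $F_*=\sum_{a\in S_A^*}\ell_a^++\sum_{b\in S_B^*}(-\ell_b)^+$, so that (2) reads $F_*=0$. The functions $F_A,F_B,F_*$ are linear on each closed cell. Between adjacent cells only the terms of one point change. A traversal thus finds their coefficients on all cells, and then on all edges and vertices, in $O(n^d)$ time.

By Theorem 4 an optimum lies at a feasible vertex or on a feasible edge contained in some $\Delta_s$, and at a vertex for a mirror pair. On these faces $u\ne0$, since $\sigma\neq0$ and some $\ell_x$ vanishes. For semialgebraic gauges, minimising over an edge is a semialgebraic problem of constant size. This proves parts 1 and 2.

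For a mirror pair, $f=F/h_B$ with $F=F_A/\rho+F_B$. In the polyhedral case $h_B(u)=\max_e\langle u;e\rangle$, where $e$ runs over the vertices of the unit ball. As in [9, 10], the optimal value is then the least of the values of the convex programs

$$\min\{F(\sigma):\ \langle u;e\rangle=1,\ \ \sigma\text{ satisfies (2)}\}.\tag{3}$$

Their number is constant, and each takes linear time. □

## 4 Construction of instances

We first show that, for a curved pair, the cost can imitate any sum of positive parts of affine functions minus the square of one variable. We then show that this single concave term suffices to single out a full $d$-dimensional grid.

In what follows $N\ge4$ is an integer and

$$Q=[0,N]^m,\qquad Q'=[1,N-1]^m,\qquad G=\{2,\dots,N-2\}^m .$$

We have $m=d$ everywhere except in Corollary 14.

### 4.1 From hinge sums to data points

**Definition 7** A *hinge sum with $k$ terms* is a function $\Phi=\lambda_0+\sum_{j=1}^k\lambda_j^+$ on $Q$, with all $\lambda_j$ affine.

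**Lemma 8** *Let the pair be curved, let $\Phi$ be a hinge sum with $k\ge1$ terms, and let $\kappa>0$. There are an unconstrained instance with at most $k+2d+3$ points, a number $r>0$, and an affine bijection $t\mapsto\sigma(t)$ from $\mathbb R^d$ to a hyperplane of $\mathbb R^{d+1}$ missing the origin, with $\sigma(Q)\subset\mathcal H$, such that:*

1. *$f(\sigma(t))\ge r+\Phi(t)-t_1^2-\kappa$ for $t\in Q$;*
2. *$f(\sigma(t))\le r+\Phi(t)-t_1^2+\kappa$ for $t\in Q'$;*
3. *$f(\sigma)\ge r+1$ if $\sigma\in\mathcal H$ is not a positive multiple of a point of $\sigma(Q)$.*

*Suppose also that the gauges are semialgebraic, the coefficients of $\Phi$ are rational, and $M$ bounds $N$, $k$, $1/\kappa$ and the absolute values of all numerators and denominators. Then the instance and $r$ can be taken to consist of rationals with $O(\log M)$ bits, computable in time $k(\log M)^{O(1)}$.*

**Proof.** We describe the instance by linear forms $\varphi(\sigma)=\langle u;p\rangle-w\beta$. If $w>0$, the point $p/w$ with weight $w$ in $C_A$ contributes $\varphi^+/h_A$ to $f$. If $w<0$, the point $p/w$ with weight $-w$ in $C_B$ contributes $\varphi^+/h_B$. For the moment we also allow forms with $w=0$, in either class. They are removed in step 5.

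1\. *Coordinates.* Complete $u_0,v$ of Lemma 3 to a basis $u_0,v,v_2,\dots,v_{d-1}$. For small $\delta\in(0,1)$, introduce coordinates $\hat t=(t_0,\dots,t_d)$ on $\mathbb R^{d+1}$ by

$$u=t_0u_0+\delta t_1v+\delta^2\sum_{i=2}^{d-1}t_iv_i,\qquad\beta=\delta^2t_d.\tag{4}$$

Let $\sigma(t)$ be the point with coordinates $(1,t)$. There is a constant $c_0$, independent of $\delta$, such that $h_A(u)$, $h_B(u)$ and $\|\sigma\|_1$ are at most $c_0\|\hat t\|_\infty$. All terms $o(\cdot)$ below refer to $\delta\to0$ and are uniform on $Q$.

2\. *The hinge sum.* Choose $r_0\geq 0$ with $\lambda_0+r_0\ge0$ on $Q$. Include the $k+1$ linear forms whose values at $\sigma(t)$ are $\lambda_0(t)+r_0,\lambda_1(t),\dots,\lambda_k(t)$, each in a class allowed by its coefficient $w$. Both $h_A$ and $h_B$ are $1+o(1)$ on $\sigma(Q)$. These forms therefore contribute $r_0+\Phi(t)+o(1)$.

3\. *The concave term.* For a mirror pair include the form $\varphi_0=\delta^{-2}\langle u;g\rangle$, which is positive on $\sigma(Q)$. There $u-u_0=\delta t_1v+O(\delta^2)$, so by Lemma 3 its contribution is

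$$\delta^{-2}\Big(1-\frac{q(u-u_0)+o(\delta^2)}{h_B(u)}\Big)=\delta^{-2}-t_1^2+o(1).$$

In this case put $r=r_0+\delta^{-2}$.

For a non-mirror pair include $t_1/\delta$ in $C_A$ and $(Nt_0-t_1)/\delta$ in $C_B$. Both forms depend on $u$ only, so this is allowed, and both are nonnegative on $\sigma(Q)$. By Lemma 3 they contribute

$$\frac{t_1}{\delta}\big(1-\delta t_1+o(\delta)\big)+\frac{N-t_1}{\delta}\big(1+o(\delta)\big)=\frac N\delta-t_1^2+o(1).$$

In this case put $r=r_0+N/\delta$.

Fix any $\delta$ small enough that the total error in steps 2 and 3 is at most $\kappa/2$.

4\. *Barriers.* With $W=c_0N(r+2)$, include the $2d$ forms

$$W(t_0-t_i),\qquad W\big(t_i-(N-1)t_0\big),\qquad i=1,\dots,d.$$

They contribute nothing on $\sigma(Q')$, and a nonnegative amount elsewhere. So properties 1 and 2 hold with $\kappa/2$. The two forms with $i=d$ lie in different classes, so neither class is empty.

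Let $W\omega$ be the largest positive part of these forms at $\sigma$. We claim that, for $\sigma$ as in property 3,

$$\omega\ge\|\hat t\|_\infty/N.\tag{5}$$

Indeed, $t_0-\omega\le t_i\le(N-1)t_0+\omega$ for $i\ge1$. If $t_0\ge\omega$, then $0\le t_i\le Nt_0$, and $\sigma\neq0$ would be a positive multiple of a point of $\sigma(Q)$. So $t_0<\omega$. Also $(N-2)t_0\ge-2\omega$, whence $t_0\ge-\omega$. It follows that $-2\omega\le t_i\le N\omega$, which proves (5).

5\. *Perturbation.* Change each coefficient of each form by at most $\xi\le1$, so that every $w$ is nonzero and has the sign of its class. Each form changes by at most $c_0\xi\|\hat t\|_\infty$. On $\sigma(Q)$ the cost changes by $O(kN\xi)$, which is at most $\kappa/2$ for small $\xi$. For $\sigma$ as in property 3, one barrier alone gives, by (5),

$$f(\sigma)\ge\frac{W/N-c_0\xi}{c_0}\ge r+1 .$$

It remains to prove the last assertion. Since $h_A,h_B$ are now $C^3$ near $u_0$, the errors in steps 2 and 3 are at most $\delta M^{O(1)}$ once $\delta N$ is below a fixed constant. We can thus take $r_0$, $1/\delta$ and $1/\xi$ to be integers of size $M^{O(1)}$. Absorb the normalising constants of Lemma 3 into the forms. Their coefficients have size $M^{O(1)}$, and each arises from the input and fixed algebraic numbers by a bounded number of arithmetic operations. Step 5 can then be performed by rounding them to $O(\log M)$ bits. □

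### 4.2 A grid from one concave direction

The hyperplanes used next form nested zigzags, like those in the zonotopes with large planar sections of Rörig, Witte and Ziegler [15]. Interpolating the square at successive scales is familiar from Yarotsky [20]. The estimate we need must also allow an arbitrary Lipschitz function to be added.

Let $I$ be the piecewise linear function interpolating $s^2$ at the integers. Given an integer $\Lambda\ge1$, put

$$\eta=\frac1{16N\Lambda},\qquad\mu=\frac{\eta^{2m}}{8\Lambda}.$$

With the convention $t_{m+1}=0$, define

$$\Phi_0(t)=\sum_{i=1}^m\eta^{2(i-1)}\left[\frac{I(t_i+\eta t_{i+1})+I(t_i-\eta t_{i+1})}2-\eta t_{i+1}\right].\tag{6}$$

Since $I$ is convex with integer breakpoints, $\Phi_0$ is a hinge sum with $O(N)$ terms.

For $x\in G$ define $t(x)$ by $t_i=x_i+\eta t_{i+1}$, for $i=m,\dots,1$. By induction $\|t(x)-x\|_\infty\le\eta N\le1/16$, so $t(x)\in Q'$.

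**Lemma 9** *One has $\Phi_0(t)\ge t_1^2$ on $Q$, with equality at every $t(x)$. Let $L:Q\to\mathbb R$ be $\Lambda$-Lipschitz for the maximum norm, and put*

$$R(t)=\frac{\Phi_0(t)-t_1^2}{\mu}+L(t).$$

*Then:*

1. *$R(t(x))\le L(x)+\frac1{16}$ for $x\in G$;*
2. *$R(t)\ge L(x)-\frac18+\|t-x\|_\infty$ for $t\in Q$, where $x$ is obtained by rounding each coordinate of $t$ to a nearest integer.*

**Proof.** For $0\le y\le1/4$ let

$$E(s,y)=\frac{I(s+y)+I(s-y)}2-y-s^2+y^2 .$$

The function $I(s)-s^2$ is even, has period $1$, and equals $|s|-s^2$ on $[-1,1]$. Writing $\alpha\le1/2$ for the distance from $s$ to $\mathbb Z$, we obtain

$$E(s,y)=\max\{\alpha,y\}-y-\alpha^2+y^2=\begin{cases}y^2-\alpha^2,&\alpha\le y,\\(\alpha-y)(1-\alpha-y),&\alpha\ge y.\end{cases}$$

Hence $E(s,y)\ge(\alpha-y)^+/4$, and $E(s,y)=0$ when $\alpha=y$.

The bracket in (6) equals $E(t_i,\eta t_{i+1})+t_i^2-\eta^2t_{i+1}^2$. The squares telescope, and

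$$\Phi_0(t)-t_1^2=\sum_{i=1}^m\eta^{2(i-1)}E(t_i,\eta t_{i+1}).\tag{7}$$

All terms are nonnegative on $Q$ and vanish at $t(x)$. This proves the first assertion. Part 1 follows from $\Lambda\eta N=1/16$.

For part 2 put $\alpha=\|t-x\|_\infty$, and keep in (7) only an index with $|t_i-x_i|=\alpha$. This gives

$$\frac{\Phi_0(t)-t_1^2}{\mu}\ge\frac{\eta^{2m}}{4\mu}(\alpha-\eta N)=2\Lambda\alpha-\frac18 .$$

Adding $L(t)\ge L(x)-\Lambda\alpha$ completes the proof. □

## 5 Lower bounds

### 5.1 Local optima

A *locally optimal value* is the value of $f$ at a local minimiser subject to (2).

**Theorem 10**

1. *For a polyhedral mirror pair, no instance has more locally optimal values than the unit ball has vertices.*
2. *For every curved pair and all large $n$, some unconstrained instance with at most $n$ points has $\Omega(n^d)$ distinct locally optimal values.*
3. *For semialgebraic gauges, every instance has $O(n^d)$ locally optimal values.*

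*Thus for semialgebraic gauges the worst-case number is either bounded or $\Theta(n^d)$.*

**Proof.** *Part 1.* Scale a local minimiser $\sigma^0$ so that $h_B(u^0)=\langle u^0;e\rangle=1$ for a vertex $e$. On the feasible set of (3) we have $F\ge f$, with equality at $\sigma^0$. So $\sigma^0$ is a local, hence global, minimiser of this convex program, and $f(\sigma^0)$ is determined by $e$.

*Part 2.* Take $L(t)=\sum_iN^{i-1}t_i$ and $\Lambda=\sum_iN^{i-1}$. Then $L$ has distinct integer values on $G$. Apply Lemma 8 to $\Phi=\Phi_0+\mu L$ with $\kappa=\mu/64$. The instance has $O(N)$ points, and

$$\tilde R(t)=\frac{f(\sigma(t))-r}{\mu}$$

differs from $R$ by at most $1/64$ on $Q'$.

For $x\in G$ consider the cube $x+[-\frac14,\frac14]^d\subset Q'$. By Lemma 9, $\tilde R-L(x)$ is at most $5/64$ at $t(x)$, at least $7/64$ on the boundary of the cube, and at least $-9/64$ throughout it. So $\tilde R$ has an interior minimiser, with value within $1/4$ of $L(x)$.

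The map $(\lambda,t)\mapsto\lambda\sigma(t)$, $\lambda>0$, is a homeomorphism onto an open set, and $f$ does not depend on $\lambda$. We obtain $(N-3)^d$ local minimisers of $f$ with distinct values. Now take $N$ proportional to $n$.

*Part 3.* The hyperplanes $\ell_x=0$ divide $\mathbb R^{d+1}$ into $O(n^d)$ relatively open cones. On each of them $F_A,F_B$ are linear, and (2) holds everywhere or nowhere. A local minimiser in such a cone also locally minimises, on the span of the cone, the function (1) formed with these linear numerators.

These functions form one semialgebraic family, parametrised by the subspace and the numerators. Each has only countably many local minimum values, since each such value is the minimum over a member of a countable base of open sets. A countable semialgebraic set is finite, and the finite members of a semialgebraic family have bounded cardinality. □

### 5.2 A norm given by an oracle

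Theorem 4 supplies $O(n^d)$ candidates which serve for all norms at once. One might hope to discard most of them, for instance by the balancing property of [4]. For general weights this is impossible.

**Theorem 11** *For all large $n$ there is an unconstrained instance with at most $n$ points having the following properties, where $\gamma_A=\gamma_B=\nu$ is a norm.*

1. *Any set of halfspaces which contains an optimal one for every $\nu$ has $\Omega(n^d)$ elements.*
2. *Suppose an algorithm has access to $\nu$ only through values and subgradients of $\nu^\circ$ at nonzero vectors, and for every $\nu$ returns an optimal halfspace with probability at least $1/2$. Then it makes $\Omega(n^d)$ queries in the worst case.*

**Proof.** Take $\Lambda=1$. The numbers $t_1(x)=\sum_i\eta^{i-1}x_i$, $x\in G$, are distinct, being expansions in base $16N$. Let $s>0$ be the least difference between two of them.

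Apply Lemma 8 to the Euclidean norm, with $\Phi=\Phi_0$ and $\kappa=s^2/40$. We may take $\|u_0\|=1$, $v\perp u_0$ and $\|v\|=\sqrt2$. In that construction $\delta$ can be arbitrarily small, and $r=\delta^{-2}+O(1)$. By Lemmas 8 and 9 the Euclidean cost satisfies

$$f\ge r-\kappa\ \text{ on }\mathcal H,\qquad f(\sigma(t(x)))\le r+\kappa\quad(x\in G).$$

Let $e_x$ be the unit normal of $\sigma(t(x))$. By (4), for small $\delta$ these vectors are close to $u_0$ and their pairwise angles exceed $\delta s$. Put $\theta=\delta s/3$. The closed double cones

$$U_x=\{u\ne0:\ |\langle u;e_x\rangle|\ge\|u\|\cos\theta\}$$

are then disjoint. Define the norm $\nu_x$ by

$$\nu_x^\circ(u)=\max\Big\{\|u\|,\ \frac{|\langle u;e_x\rangle|}{\cos\theta}\Big\}.$$

Outside $U_x$ this is the Euclidean norm, so halfspaces with normal outside $U_x$ still cost at least $r-\kappa$. But under $\nu_x$, for small $\delta$, the cost of $\sigma(t(x))$ is at most

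$$(r+\kappa)\cos\theta=r+\kappa-\frac{s^2}{18}+o(1)<r-\kappa .$$

Every optimal halfspace for $\nu_x$ therefore has its normal in $U_x$. Since $|G|=(N-3)^d$ and there are $O(N)$ points, part 1 follows.

For part 2, let the algorithm make at most $K$ queries. Fix its random choices and answer as for the Euclidean norm. The queries and the output normal meet at most $K+1$ of the cones. For every other $x$, the run on $\nu_x$ is identical and its output is not optimal. For uniformly random $x\in G$, the success probability is thus at most $(K+1)/|G|$. □

Hence part 1 of Theorem 6 is optimal up to a constant factor.

### 5.3 Fixed gauges

When the gauges are known in advance, we obtain a reduction and not an unconditional time bound. *Max-SAT* asks for the least number of clauses of a formula in conjunctive normal form that a truth assignment can violate.

We do not invoke the strong exponential time hypothesis for bounded width. Its refutation was announced in 2026 (see [1]), and [1] solves Max-$k$-SAT on $V$ variables in time about $2^{(1-\delta_k)V}$, with $\delta_k>0$ depending on $k$. To our knowledge, no fixed saving in the exponent is known for polynomially many clauses of unrestricted width, even for deciding satisfiability.

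**Theorem 12** *Fix semialgebraic gauges which are not a polyhedral mirror pair, and $0<\varepsilon\le1$. Suppose one can decide in $O(n^{d-\varepsilon})$ time whether an unconstrained instance with at most $n$ points has optimal value less than $r$, all numbers being rationals with $O(\log n)$ bits. Then, in the same model of computation, Max-SAT with $V$ variables and polynomially many clauses of arbitrary width is solvable in time*

$$2^{(1-\varepsilon/d)V+o(V)}.$$

**Proof.** Let there be $J$ clauses. We may assume that none contains a variable twice.

1\. *Reducing the width.* We use Schuler's branching [17], applied to Max-SAT in [16]. Put $K=\lceil\sqrt V\rceil$. If a clause has more than $K$ literals, form two subproblems. In the first, shorten the clause to its first $K$ literals. In the second, set these literals to false and simplify, counting empty clauses as violated.

Shortening never lowers the number of violated clauses, and preserves it for every assignment not covered by the second subproblem. So the optimum is the smaller of the two optima. A path of the recursion has at most $J$ steps of the first kind and $V/K$ of the second. There are thus at most $(J+1)^{\sqrt V}=2^{o(V)}$ leaves, and it suffices to treat width at most $K$.

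2\. *Encoding assignments.* We represent truth values by residues, an idea going back to [18]. Put $b=\lceil2\log_2V\rceil$. Adding dummy variables, split the variables into $m$ groups, each consisting of $B=\lceil V/(mb)\rceil$ blocks of $b$ variables. Assign distinct primes in $(2^b,2^{b+1})$ to all the blocks; for large $V$ there are enough.

A vector $x\in\mathbb Z^m$ defines an assignment: the block of group $i$ with prime $\pi$ receives the last $b$ binary digits of $x_i\bmod\pi$. Let

$$N=2^{(b+1)B}+3=2^{V/m+o(V)}.$$

By the Chinese remainder theorem, every assignment comes from some $x\in G$.

Let $\Pi_j$ be the set of primes of the blocks met by clause $j$. Define $a_j\in\mathbb Z^m$ by letting $a_{ji}$ be the product of the primes in $\Pi_j$ which do not belong to group $i$. Then $1\le a_{ji}\le2^{(b+1)K}=2^{o(V)}$. If $\pi\in\Pi_j$ belongs to group $i$, then

$$\langle a_j;x\rangle\equiv a_{ji}x_i\pmod\pi,$$

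and $a_{ji}$ is invertible modulo $\pi$. So $\langle a_j;x\rangle$ determines all variables of clause $j$. The number of violated clauses therefore has the form

$$Z(x)=\sum_{j=1}^J\psi_j(\langle a_j;x\rangle),$$

with functions $\psi_j:\mathbb Z\to\{0,1\}$ computable in polynomial time.

3\. *Passing to a hinge sum.* Let $I_j$ be the piecewise linear interpolation of $s^2+\psi_j(s)$ at the integers. Its second differences are at least $2-2=0$, so it is convex. Put $c_i=\sum_ja_{ji}\sum_{i'}a_{ji'}$ and

$$L(t)=\sum_j\Big[I_j(\langle a_j;t\rangle)+\sum_{i<i'}a_{ji}a_{ji'}\,I(t_i-t_{i'})\Big]-\sum_ic_i\,I(t_i+\eta t_{i+1}).$$

Choose an integer $\Lambda=N^{O(1)}$ which is at least $(2N+1)\sum_ic_i$ and is a Lipschitz constant of $L$ on $Q$ for every $\eta\in(0,1/N]$. Then fix $\eta,\mu$ as in Section 4.2.

We have the identity

$$\sum_j\Big[\langle a_j;x\rangle^2+\sum_{i<i'}a_{ji}a_{ji'}(x_i-x_{i'})^2\Big]=\sum_ic_ix_i^2 .$$

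Since the slopes of $I$ on $[0,N+1]$ are at most $2N+1$, it gives, for integer $x\in Q$,

$$|L(x)-Z(x)|=\sum_ic_i\big(I(x_i+\eta x_{i+1})-I(x_i)\big)\le\Lambda\eta N=\tfrac1{16}.\tag{8}$$

Moreover $\mu c_i\le\eta^{2(i-1)}/2$, so the concave terms of $\mu L$ are absorbed by the matching terms of (6). Hence $\Phi_0+\mu L$ is a hinge sum. It has $O(JN\max a_{ji})=2^{V/m+o(V)}$ terms, which can be listed in time $2^{V/m+o(V)}$. Its numerators and denominators are $N^{O(1)}$.

4\. *The instance.* For $z\in\{0,\dots,J\}$ apply Lemma 8 to

$$\Phi=\Phi_0+\mu L-\mu\big(z+\tfrac12\big),\qquad\kappa=\mu/8.$$

If some $x\in G$ has $Z(x)\le z$, then Lemmas 8 and 9 and (8) give

$$\frac{f(\sigma(t(x)))-r}\mu\le\frac1{16}+\frac1{16}-\frac12+\frac18<0 .$$

Otherwise $Z\ge z+1$ on all of $\mathbb Z^m$. For every $t\in Q$ we then have

$$\frac{f(\sigma(t))-r}\mu\ge1-\frac1{16}-\frac18-\frac12-\frac18>0,$$

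and all remaining halfspaces cost at least $r+1$.

So the optimal value is less than $r$ iff some assignment violates at most $z$ clauses. Altogether we solve $2^{o(V)}$ instances, each with at most $n=2^{V/m+o(V)}$ points and numbers of $O(\log n)$ bits. With $m=d$ this gives the stated time. □

### 5.4 Median hyperplanes and equal weights

We close with two classical particular cases.

**Corollary 13** *With $\gamma_A=\gamma_B=\nu$ a norm, Theorems 10, 11 and 12 remain true for the weighted median hyperplane problem of minimising $\sum_xw_x|\ell_x(\sigma)|/\nu^\circ(u)$.*

**Proof.** The upper bounds are inherited. For the lower bounds it suffices to prove Lemma 8 for this problem, with "nonzero multiple" in property 3. The cost is now even in $\sigma$, so the three proofs then apply unchanged.

Use the construction for mirror pairs, but with $W=\delta^{-3/2}$. Let $\varphi_1,\varphi_2,\dots$ be the forms of steps 2 and 4, and take as numerator

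$$F'=\Big|\varphi_0+\tfrac12\sum_{j\ge1}\varphi_j\Big|+\tfrac12\sum_{j\ge1}|\varphi_j|\ \ge\ \varphi_0+\sum_{j\ge1}\varphi_j^+ .$$

On $\sigma(Q)$ we have $\varphi_0=\delta^{-2}(1+o(1))$ and $\sum_{j\ge1}\varphi_j=O(\delta^{-3/2})$. So equality holds there for small $\delta$, and properties 1 and 2 follow as before.

For property 3 we may assume $t_0\ge0$. The Lipschitz function $h_B(u)-\langle u;g\rangle$ vanishes at $t_0u_0$, so by (4) it is $O(\delta\|\hat t\|_\infty)$. With (5) and $r=r_0+\delta^{-2}$ we get, for small $\delta$,

$$F'-(r+1)h_B\ \ge\ \Big(\frac{\delta^{-3/2}}N-O(\delta^{-1})-c_0(r_0+1)\Big)\|\hat t\|_\infty\ \ge\ \|\hat t\|_\infty .$$

This margin survives the perturbation of step 5, applied with small $\xi$ to the forms in $F'$. After it, each absolute value in $F'$ is the term of one weighted point. In the semialgebraic case, $1/\delta$ and $1/\xi$ of size $M^{O(1)}$ again suffice. □

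In particular, lowering the exponent of the $O(n^2)$ algorithm of [19] for the weighted Euclidean median line would have the consequence stated in Theorem 12.

Our instances use unequal weights. For a sample with equal weights, the setting of [2, 9], the construction loses one dimension, and we do not determine the exact exponent.

**Corollary 14** *Let $d\ge3$. For samples of $n$ equally weighted observations, repetitions allowed, Theorem 12 holds with $d$ replaced by $d-1$ in both running times.*

**Proof.** Carry out Lemma 8 on the subspace $\beta=0$, with $m=d-1$, omitting $t_d$ and its two barriers. All $k'$ forms are then of the type $\langle u;p\rangle$, and step 5 only rounds the vectors $p$. Represent a form of class $C_A$ by one observation at $p$, and a form of class $C_B$ by one at $-p$. This gives the required cost when $\beta=0$.

Add to each class $\lceil k'\sup_u\max\{\rho(u),1/\rho(u)\}\rceil=O(k')$ observations at the origin. Moving $\beta$ away from $0$ saves at most $k'|\beta|/\min\{h_A(u),h_B(u)\}$ on the former observations, and costs at least as much on the latter. Hence $f(u,\beta)\ge f(u,0)$, and the proof of Theorem 12 applies with $m=d-1$. □
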